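\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\tI}{\widetilde{\mathcal{I}}}
\newcommand{\Ly}{\mathcal{V}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}

\title{Sharp thresholds in the Harnack, Liouville and Has'minskii theorems\\ for jump diffusions with rough kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniformly elliptic operators in $\Rd$ with a Lipschitz diffusion matrix and a jump kernel of bounded mass, which may be singular and is only measurable in the state. The local Harnack inequality fails in this class. We determine how large a positive solution on the whole space must be in order to violate it. For a bounded drift and jumps of length at most one, its maximum on $B_R$ must be at least $\exp\bigl(c(\frac{d}{d-2})^R\bigr)$ if $d\ge3$, and a tower of $R-O(1)$ exponentials if $d=2$. Every other nonnegative entire solution satisfies a uniform Harnack inequality, and is constant if the drift compensates the mean jump. Both rates are attained. The same constant governs Has'minskii's converse Lyapunov theorem. In the class with drift $O(|x|^\beta)$, $0\le\beta\le1$, and jumps from $x$ landing in the ball of radius $K|x|+O(1)$, the existence of an invariant probability measure implies that of a Lyapunov function if and only if $(d-2)K^{1+\beta}<d$.
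\end{abstract}

\section{Introduction}\label{S1}

Much of the ergodic theory of nondegenerate diffusions rests on the Harnack inequality. In particular, it underlies the theorem of Has'minskii \cite{Has} that a positive recurrent diffusion has locally bounded mean hitting times, and hence a Lyapunov function. Arapostathis, Caffarelli, Pang and Zheng \cite{ACPZ} studied ergodic control for operators of the form
\begin{equation}\label{E-A}
\Ag u(x)=\Lg u(x)+\int_{\Rd}\bigl(u(x+y)-u(x)\bigr)\,\nu_x(\D y),\qquad \Lg=a^{ij}\partial_{ij}+b^i\partial_i,
\end{equation}
where $\nu_x$ is a finite measure with no regularity. They showed that a single Dirac mass can destroy the Harnack inequality. Accordingly, they assume that a Lyapunov function exists (their hypothesis (H2)). They derive it from positive recurrence only for kernels of locally compact support that are translation invariant or have a suitable density \cite[Theorem~3.7]{ACPZ}; see also \cite[Remark~2.1]{APZ}.

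In the example of \cite[Section~1]{ACPZ} the equation holds in one ball, and a peak of the solution in that ball is sustained by jumps onto a much higher peak outside. If the equation also held at the second peak, it would need a third, and so on. This suggests the question we study: \emph{can such a sequence of peaks continue forever, and if so, how fast must it grow?} We work with $d\ge2$ under the following standing assumption.

\begin{assumption}\label{A1}
For some $\Lambda\ge1$, the matrix $a$ is symmetric, has Lipschitz constant at most $\Lambda$, and satisfies $\Lambda^{-1}I\le a\le\Lambda I$. The drift $b$ is Borel and locally bounded, and $\nu_x$ is a Borel kernel with $\bm\nu(x):=\nu_x(\Rd)\le\Lambda$.
\end{assumption}

Put $\kappa:=\frac d{d-2}$ when $d\ge3$. Suppose first that $b$ is bounded and that the jumps have length at most one. We show that the growth of nonnegative entire solutions has a gap (Theorem~\ref{T-gap}). Either the solution satisfies a Harnack inequality uniformly on all unit balls, and so grows at most exponentially, or its maximum on $B_R$ is eventually at least
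\[
\exp(c\kappa^R)\quad\text{if } d\ge3,\qquad\quad \underbrace{\exp\circ\dots\circ\exp}_{R-O(1)\text{ times}}(2)\quad\text{if } d=2.
\]
If the drift compensates the mean jump, the solutions of the first kind are constant. Both rates are attained by the Laplacian plus a symmetric kernel (Theorem~\ref{T-ex}). So the Liouville theorem for positive solutions is false in this class, and we find exactly the growth at which it starts to fail. The origin of $\kappa$ is simple. A positive supersolution whose infimum is of order one can have a peak of height $h$ and width $r$ only if $hr^{d-2}\lesssim1$, and such a peak needs a source of size $hr^{-2}\gtrsim h^\kappa$.

When jumps may multiply $|x|$ by a factor $K$, doubly exponential growth in the number of jumps is only exponential growth in a power of $|x|$, which mean hitting times can reach. For drifts of order $|x|^\beta$, $0\le\beta\le1$, we prove that Has'minskii's theorem holds for every such kernel if $(d-2)K^{1+\beta}<d$ (Theorem~\ref{T-Has}), and fails for some kernel otherwise, including the case of equality (Theorem~\ref{T-cex}). For instance, with a drift of linear growth in $\mathbb R^3$, the critical factor is $K=\sqrt3$.

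The Harnack inequalities known to us for \eqref{E-A} restrict the shape of the kernel. Foondun \cite{Foo} and Chen and Meng \cite{CM} assume that the jump measures at nearby points are comparable. Closest to our work are the results of Arapostathis, Biswas and Roychowdhury \cite[Theorems~2.1 and~2.2]{ABR}, which for $d\ge2$ cover kernels with a bounded density satisfying a positivity condition, and kernels that point into a bounded domain. As in their proofs, we bound the nonlocal term in $L^1$ and compare this with its supremum, an idea that goes back to \cite{AGM} and is also used in \cite{ACPZ}. Here the estimate does not close in one step, and we iterate its sharp form along chains of jumps. Weak Harnack and H\"older estimates at small scales need no comparability \cite{CM,Mou}, and for estimates at large scales see De Silva and Savin \cite{DS}. Arroyo, Blanc and Parviainen \cite{ABP} prove, for discrete time processes with bounded measurable increments, a Harnack inequality with a remainder that is a power of the step size. Liouville theorems for positive solutions in the translation invariant case can be found in \cite{BS}.

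Section~\ref{S2} proves a Harnack inequality with a remainder term. Section~\ref{S3} applies it to entire solutions and shows that it is sharp. Section~\ref{S4} treats Has'minskii's theorem.

\subsection{Notation}

We write $B_r(x)$ for the open ball, $B_r=B_r(0)$, $|A|$ for Lebesgue measure, and $M_u(R):=\sup_{B_R}u$. As in \cite{ACPZ}, we set $\tI u(x):=\int u(x+y)\,\nu_x(\D y)$, so that $\Ag=\Lg-\bm\nu+\tI$. A \emph{solution} in an open set $Q$ of an equation or inequality involving $\Ag$ is a continuous function on $\Rd$ that belongs to $W^{2,p}_{\rm loc}(Q)$ for all $p<\infty$ and satisfies the relation a.e.\ in $Q$. It is \emph{entire} if $Q=\Rd$. Nonnegative solutions are nonnegative on all of $\Rd$. Unless stated otherwise, constants $C,C_i$ depend only on $d$ and $\Lambda$.

For $t\ge1$ let
\[
\Psi(t):=\begin{cases}t^\kappa,& d\ge3,\\ \E^t,& d=2,\end{cases}\qquad\qquad
\omega(t):=\begin{cases}t^{-1/(d-2)},& d\ge3,\\ \E^{-t},& d=2.\end{cases}
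\]
We denote by $\Psi_n$ the $n$-fold iterate of $\Psi$, and put $E_n:=\Psi_n(2)$. Thus $E_n=2^{\kappa^n}$ if $d\ge3$, and $E_n$ is a tower of $n$ exponentials if $d=2$.

\section{A Harnack inequality with a remainder}\label{S2}

\subsection{The local estimate}

Suppose that $|b|\le5\Lambda$ and $0\le c\le\Lambda+2$ on $B_3$, and let $G$ be the Dirichlet Green function of $\Lg-c$ in $B_3$. With $\Gamma(y)=|y|^{2-d}$ for $d\ge3$ and $\Gamma(y)=\log(8/|y|)$ for $d=2$, we have
\begin{equation}\label{E-G}
C^{-1}\le G(x,y)\le C\,\Gamma(x-y)\qquad\forall\,x,y\in B_2.
\end{equation}
Indeed, $\Lg$ can be written in divergence form with a bounded drift. By \cite{Aro}, the Dirichlet heat kernel $p_s$ has a Gaussian upper bound for $s\le1$, and is bounded below on $[\frac12,1]\times B_2\times B_2$. Also $\int_1^\infty p_s(x,y)\,\D s\le\|p_1\|_\infty\int G(x,z)\,\D z\le C$ by the maximum principle. Integration in $s$ gives \eqref{E-G}.

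\begin{lemma}\label{L-loc}
Let $\rho\in(0,1]$, and suppose that $\rho|b|\le5\Lambda$ and $0\le c\le\Lambda+2$ on $B_{3\rho}(x)$. Let $u\in W^{2,p}(B_{3\rho}(x))$, $p>d$, be nonnegative and satisfy $\Lg u-cu=-F$, with $F$ bounded and nonnegative. Then, for a constant $C_1\ge1$,
\begin{align}
\inf_{B_\rho(x')}u&\le C_1\inf_{B_\rho(x)}u&&\text{if } |x-x'|\le\rho,\label{E-inf}\\
u(x)&\le C_1t\Bigl(\inf_{B_\rho(x)}u+\frac1{\Psi(t)}\sup_{B_{\rho\,\omega(t)}(x)}F\Bigr)&&\text{for all } t\ge1.\label{E-step}
\end{align}
\end{lemma}

\begin{proof}
Scaling replaces $F$ by $\rho^2F\le F$, so we may take $x=0$ and $\rho=1$. Let $m=\inf_{B_1}u$, $g=\int_{B_2}G(\cdot,y)F(y)\,\D y$, and $h=u-g$. By the maximum principle $h\ge0$, and $\Lg h-ch=0$ in $B_2$. The classical Harnack inequality \cite[Theorem~8.20]{GT} gives $h\le Cm$ on $B_1$. Since $g\le u$, the lower bound in \eqref{E-G} gives $\|F\|_{L^1(B_2)}\le Cm$. The upper bound then gives $\int_{B_1}u\le Cm$. As $|B_1\cap B_1(x')|\ge2^{-d}|B_1|$, this proves \eqref{E-inf}.

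Splitting the integral for $g(0)$ at $|y|=\omega:=\omega(t)$, we obtain
\[
u(0)\le Cm\Bigl(1+\sup_{\omega\le|y|\le2}\Gamma\Bigr)+C\Bigl(\int_{B_\omega}\Gamma\Bigr)\sup_{B_\omega}F.
\]
The supremum of $\Gamma$ is at most $Ct$. The integral equals $C\omega^2=Ct^{1-\kappa}$ if $d\ge3$, and is at most $Ct\E^{-2t}$ if $d=2$. This proves \eqref{E-step}.
\end{proof}

\subsection{Chains of jumps}

In the rest of this section and in the next we use the following hypothesis.

\medskip\noindent\textbf{(B)} For all $x$, we have $|b(x)|\le\Lambda$, and $\nu_x$ is supported in $\bar B_1$.\medskip

\noindent We call $\Ag$ \emph{centered} if $b(x)+\int y\,\nu_x(\D y)=0$ for all $x$.

\begin{theorem}\label{T-H}
Assume \textup{(B)}. Let $R\ge1$, let $n\ge1$ be an integer, and let $u$ be a nonnegative solution of $\Ag u=0$ in $B_{4R+n}$. Then
\begin{equation}\label{E-H}
\sup_{B_R}u\le H_R\,t\Bigl(\inf_{B_R}u+\frac1{\Psi_n(t)}\sup_{B_{2R+n}}u\Bigr)\qquad\forall\,t\ge2,
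\end{equation}
with $H_R=\E^{CR}$. In particular, $H_R$ does not depend on $n$.
\end{theorem}

\begin{proof}
We may assume that the expression in parentheses equals one. Then $u(z)\le1$ for some $z\in\bar B_R$, and $u\le\Psi_n(t)$ on $B_{2R+n}$. Lemma~\ref{L-loc} applies at each point of $B_{R+n}$, with $\rho=1$, $c=\bm\nu$, and $F=\tI u$. Using \eqref{E-inf} along the segment from $z$ to $x$, we get
\[
\inf_{B_1(x)}u\le m_k:=C_1^{2R+k+2}\qquad\forall\,x\in B_{R+k+1},\quad 0\le k\le n-1.
\]
Fix $A=A(d,\Lambda)\ge1$ so large that
\[
\Psi(As)\ge2\Lambda C_1^2A\,\Psi(s)\quad\forall\,s\ge2,\qquad\text{and}\qquad\sum_{k\ge0}\omega(AE_k)\le1.
\]
Put $t_k=\Psi_k(t)\ge E_k$. Suppose that $k\le n-1$ and that $x_k\in B_{R+k+1}$ satisfies
\begin{equation}\label{E-ind}
u(x_k)>2C_1At_km_k.
\end{equation}
By \eqref{E-step}, with $At_k$ in place of $t$, there is a point of $B_{\omega(At_k)}(x_k)$ at which
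\[
\tI u>m_k\Psi(At_k)\ge\Lambda\cdot2C_1At_{k+1}m_{k+1}.
\]
Hence there is $x_{k+1}$, with $|x_{k+1}-x_k|\le1+\omega(At_k)$, which satisfies \eqref{E-ind} with $k+1$ in place of $k$.

If some $x_0\in B_R$ satisfied \eqref{E-ind} for $k=0$, the choice of $A$ would keep each $x_k$ in $B_{R+k+1}$. We would arrive at $x_n\in B_{2R+n}$ with $u(x_n)>\Psi_n(t)$, which is impossible. Therefore $\sup_{B_R}u\le2C_1Am_0t\le\E^{CR}t$.
\end{proof}

For $d\ge3$, optimizing in $t$ turns \eqref{E-H} into
\begin{equation}\label{E-mult}
\sup_{B_R}u\le4H_R\Bigl(\inf_{B_R}u\Bigr)^{1-\kappa^{-n}}\Bigl(\sup_{B_{2R+n}}u\Bigr)^{\kappa^{-n}}.
\end{equation}

\subsection{Centered operators}

For centered operators the constant is also independent of $R$. We need the Krylov--Safonov weak Harnack inequality at all scales. We verify that the method of contact points (see \cite{IS,Sav}) applies, since it involves the kernel only through its second moment.

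\begin{lemma}\label{L-weak}
Assume \textup{(B)} and that $\Ag$ is centered. There are $C_2$ and $\epsilon>0$, depending only on $d$ and $\Lambda$, with the following property. If $r,m>0$, and $v$ is a nonnegative solution of $\Ag v\le0$ in $B_{2r}(x)$ with $\inf_{B_r(x)}v\le m$, then
\[
|\{v>sm\}\cap B_r(x)|\le C_2s^{-\epsilon}|B_r|\qquad\forall\,s>0.
\]
\end{lemma}

\begin{proof}
We first find $M_1>1$ and $\alpha\in(0,1)$ such that, under these hypotheses,
\begin{equation}\label{E-pm}
|\{v\le M_1m\}\cap B_r(x)|\ge\alpha|B_r|.
\end{equation}
Rescale to $x=0$ and $r=m=1$. The new operator is centered, has the same ellipticity, and still satisfies $\int|y|^2\nu_x(\D y)\le\Lambda$. No other bound is used below.

Let $\Lambda_1=(2d+1)\Lambda$, $q=\Lambda\Lambda_1$, and $\varphi(x)=M\E^{-q|x|^2}$. Convexity of $s\mapsto\E^{-qs}$ gives $\varphi(x+y)-\varphi(x)-\langle y,\nabla\varphi(x)\rangle\ge-q\varphi(x)|y|^2$. Consequently,
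\[
\Ag\varphi(x)\ge q\Lambda_1(4|x|^2-1)\varphi(x),\qquad\text{while}\qquad\Ag|\cdot-z|^2\le\Lambda_1\quad\forall\,z.
\]
Choose $M$ so that $5-M\E^{-q}<-M\E^{-4q}$, and $\Ag\varphi>\Lambda_1$ on $B_2\setminus B_1$. For $z\in\bar B_1$ let $w_z=v-\varphi+|\cdot-z|^2$. Then $\inf w_z\le5-M\E^{-q}$, and $w_z\ge-M\E^{-4q}$ outside $B_2$. So the set $Z$ of points at which some $w_z$ attains its global minimum is a compact subset of $B_2$, and $v\le M_1:=M+5$ on $Z$.

At a.e.\ point of $Z$ we have $D^2w_0=D^2w_z\ge0$, and, since the minimum is global,
\[
0\le a^{ij}\partial_{ij}w_0\le\Ag w_z\le\Lambda_1-\Ag\varphi.
\]
Thus $|Z\setminus B_1|=0$ and $|D^2w_0|\le C$ a.e.\ on $Z$. The image of $Z$ under $\frac12\nabla w_0$ contains $B_1$. The area formula for $W^{1,p}$ maps, $p>d$ \cite{MM}, gives $|B_1|\le C|Z|$, and \eqref{E-pm} follows.

We now use the covering lemma in \cite[Lemma~2.1]{IS}. It states that if $O\subset O'$ are open subsets of a ball $B$, if $|O|\le(1-\alpha)|B|$, and if every ball $B'\subset B$ with $|B'\cap O|>(1-\alpha)|B'|$ lies in $O'$, then $|O|\le(1-c_d\alpha)|O'|$. Let $O_k=\{v>M_1^km\}\cap B_r(x)$. Applying \eqref{E-pm} to the balls contained in $B_r(x)$ shows that $O_{k+1}\subset O_k$ satisfy these conditions. Hence $|O_k|\le(1-c_d\alpha)^k|B_r|$, which proves the lemma.
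\end{proof}

\begin{theorem}\label{T-cen}
If $\Ag$ is centered, then Theorem~\ref{T-H} holds with $H_R=C$.
\end{theorem}

\begin{proof}
By Theorem~\ref{T-H} we may assume that $R$ is large. Normalize $u$ as in its proof. Lemma~\ref{L-weak} gives
\begin{equation}\label{E-Le}
|\{u>s\}\cap B_{2R}|\le C_2s^{-\epsilon}|B_{2R}|.
\end{equation}
So $\inf_{B_1(x)}u\le CR^{d/\epsilon}$ for $x\in B_{2R-2}$. Applying Theorem~\ref{T-H} to $B_1(x)$, with the same $n$ and $t$, we obtain
\begin{equation}\label{E-poly}
\sup_{B_{2R-2}}u\le C_3R^{d/\epsilon}t.
\end{equation}

It remains to remove the power of $R$. Fix $\eta>0$ with $C_2(2\eta)^\epsilon\le\frac12$, and $C_4$ with $C_4^d>2^{d+1+\epsilon}C_2$. Let $s=u(x)>0$ and $r=C_4Rs^{-\epsilon/d}$, and suppose that $B_{2r+1}(x)\subset B_{2R}$. We claim that $u>(1+\eta)s$ somewhere in $B_{2r+1}(x)$. Otherwise $v=((1+\eta)s-u)^+$ solves $\Ag v=0$ in $B_{2r}(x)$, and $v(x)=\eta s$. By Lemma~\ref{L-weak}, $v\le s/2$, and hence $u>s/2$, on at least half of $B_r(x)$. This contradicts \eqref{E-Le} by the choice of $C_4$.

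Let $N$ be the least integer with $(1+\eta)^N\ge C_3R^{d/\epsilon}$. For large $R$ we have $N\le R/2-2$. Choose $C_5\ge1$ so that $2C_4\sum_{k\ge0}((1+\eta)^kC_5)^{-\epsilon/d}\le\frac12$. If $u(x_0)>C_5t$ for some $x_0\in B_R$, we can apply the claim $N$ times, starting from $x_0$. The radii $2r+1$ add up to at most $R/2+N\le R-2$, so all the balls lie in $B_{2R-2}$. At the last point $u>(1+\eta)^Nt$, contrary to \eqref{E-poly}. Hence $\sup_{B_R}u\le C_5t$.
\end{proof}

\section{Entire solutions}\label{S3}

\subsection{The growth gap and the Liouville theorem}

\begin{theorem}\label{T-gap}
Assume \textup{(B)}, and let $u$ be a nonnegative entire solution of $\Ag u=0$. Then exactly one of the following holds.
\begin{itemize}
\item[\textup{(a)}] There is an integer $j$ such that $M_u(n)\ge E_{n-j}$ for all large integers $n$.
\item[\textup{(b)}] $\sup_{B_R(x)}u\le2H_R\inf_{B_R(x)}u$ for all $x\in\Rd$ and $R\ge1$. In particular, $M_u(R)\le2\E^{CR}u(0)$.
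\end{itemize}
If $\Ag$ is centered, then in case \textup{(b)} the function $u$ is constant.
\end{theorem}

For $d\ge3$, case (b) therefore holds as soon as $\liminf_{R\to\infty}\kappa^{-R}\log^+M_u(R)=0$.

\begin{proof}
The two cases are clearly incompatible. Suppose that (a) fails, and fix an integer $j\ge2R+|x|$. Then $M_u(n+j)<E_{n-1}$ for infinitely many $n$. Apply \eqref{E-H} on $B_R(x)$ with $t=2$, and let $n\to\infty$ along these values. Since $E_{n-1}/E_n\to0$, we obtain (b).

If $\Ag$ is centered, we apply this to $w=u-\inf_{\Rd}u$, for which (a) also fails. By Theorem~\ref{T-cen}, $\sup_{B_R}w\le C\inf_{B_R}w$, and the right hand side tends to zero as $R\to\infty$.
\end{proof}

\subsection{Solutions of critical growth}

\begin{theorem}\label{T-ex}
For each $d\ge2$ there are an operator $\Ag$ with $a=I$, $b=0$ and symmetric $\nu_x$, satisfying Assumption~\ref{A1} and \textup{(B)} for some $\Lambda$, a positive $u\in C^\infty(\Rd)$ with $\Ag u=0$, and an integer $j$, such that
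\[
\sup_{x\in\Rd}\frac{\sup_{B_1(x)}u}{\inf_{B_1(x)}u}=\infty,\qquad\text{and}\qquad M_u(n)\le E_{n+j}\quad\forall\,n\ge1.
\]
\end{theorem}

Thus the rate in Theorem~\ref{T-gap} is optimal for both the Harnack and the Liouville statements. Likewise, $\kappa^{-n}$ cannot be replaced in \eqref{E-mult} by a sequence that is $o(\kappa^{-n})$.

\begin{proof}
Choose a nonnegative radial $\eta\in C_c^\infty(B_1)$ and a smooth radial $\phi$ with $-\Delta\phi=\eta$, normalized so that outside $B_1$ the function $\phi$ equals $|x|^{2-d}$ if $d\ge3$, and $-\log|x|$ if $d=2$. Then $\phi$ is radially nonincreasing and is everywhere bounded by this fundamental solution.

Given radii with $\sum_kr_k\le\frac18$, let $x_0=\frac12e_1$, $x_{k+1}=x_k+(1-r_k)e_1$, and $D_k=B_{r_k}(x_k)$. The balls $B_{1/4}(x_k)$ are disjoint, and do not meet $B_n$ when $k\ge n$. For $x\in D_k$ define the symmetric measure
\[
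\pi_x=\delta_{x_{k+1}-x}+\delta_{x-x_{k+1}},\qquad\text{and let}\qquad\mathcal Du(x)=\int\bigl(u(x+y)-u(x)\bigr)\pi_x(\D y).
\]
Then $\pi_x$ is supported in $\bar B_1$, and $\mathcal Du(x)\ge u(x_{k+1})-2u(x)$ if $u\ge0$.

\smallskip\noindent\textbf{Case 1: $d\ge3$.}
Let $r_{k+1}=r_k^\kappa$ and $h_k=2^{-k}r_k^{2-d}$, so that $h_{k+1}=h_k/(2r_k^2)$. Put
\[
u(x)=\sum_{k\ge0}h_k\,\phi\bigl((x-x_k)/r_k\bigr).
\]
Outside $B_{1/4}(x_k)$ the $k$th term is harmonic and at most $2^{-k}4^{d-2}$. So $u$ is smooth, and $\Delta u=0$ outside $\bigcup_kD_k$. On $D_k$ we have $0\le-\Delta u\le2h_{k+1}\|\eta\|_\infty$, and, if $r_0$ is small,
\[
\mathcal Du\ge h_{k+1}-2\phi(0)h_k-4^{d-1}\ge\tfrac12h_{k+1}.
\]
Let $\nu_x=(-\Delta u/\mathcal Du)(x)\,\pi_x$ on $\bigcup_kD_k$, and $\nu_x=0$ elsewhere. This kernel has bounded mass, and $\Ag u=0$. Also $M_u(n)\le Cr_n^{2-d}=C\Psi_n(r_0^{2-d})$.

\smallskip\noindent\textbf{Case 2: $d=2$.}
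We use logarithmic peaks, as in the example of \cite{ACPZ}. Since positive superharmonic functions in the plane are constant, we need a second kind of jump. Let $r_{k+1}=\exp(-r_k^{-2})$ and $h_k=\varepsilon2^{-k}\log(1/r_k)$, with $\varepsilon\in(0,1)$. Fix $\zeta\in C_c^\infty(B_{1/4})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/8}$. Put $u=u_0+\sum_{k\ge0}s_k$, where
\[
u_0(x)=\bigl(\tfrac1{64}+|x|^2\bigr)^{-1/2},\qquad s_k(x_k+y)=\varepsilon2^{-k}\zeta(y)\bigl(\phi(y/r_k)-\log r_k\bigr).
\]
Then $s_k(x_k)\ge h_k$, $s_k\le h_k+\phi(0)$, and $0\le s_k(x_k+y)\le\varepsilon2^{-k}\log^+(1/|y|)$. Moreover,
\[
\Delta u_0=\frac{|x|^2-\frac1{32}}{(\frac1{64}+|x|^2)^{5/2}},\qquad
\Delta s_k(x_k+y)=-2h_{k+1}\,\eta(y/r_k)+O(\varepsilon2^{-k})\Ind_{B_{1/4}}(y),
\]
uniformly in the radii. For $x\ne0$, let $\ell_x$ be length measure on the diameter of $B_1$ orthogonal to $x$, and let $Ju(x)=\int(u(x+y)-u(x))\,\ell_x(\D y)$. Since $|x+y|^2=|x|^2+|y|^2$ on this diameter, $Ju_0\le-C^{-1}(1+|x|)^{-3}$. Since the logarithm is integrable on segments, $Js_k\le2\varepsilon2^{-k}\Ind_{B_2(x_k)}$.

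We can therefore fix $\varepsilon$, independently of $r_0$, so that
\[
Ju\le-C^{-1}(1+|x|)^{-3},\qquad\Delta u\le C(1+|x|)^{-3},\qquad\{\Delta u\le0\}\subset\textstyle\bigcup_{k\ge-1}D_k,
\]
where $D_{-1}:=B_{1/4}$. Define $\pi_x$ on $D_{-1}$ by the same formula as before. For small $r_0$, the number $h_0$ and all the ratios $h_{k+1}/h_k$ are large. Hence $-\Delta u\le Ch_{k+1}$ and $\mathcal Du\ge\frac12h_{k+1}$ on $D_k$ for every $k\ge-1$. Set
\[
\nu_x=\frac{-\Delta u(x)}{\mathcal Du(x)}\,\pi_x\quad\text{if }\Delta u(x)\le0,\qquad\quad
\nu_x=\frac{\Delta u(x)}{-Ju(x)}\,\ell_x\quad\text{if }\Delta u(x)>0.
\]
This kernel has bounded mass, and $\Ag u=0$. Since $3r_{k+1}^{-2}\le\Psi(3r_k^{-2})$, we have $M_u(n)\le Cr_n^{-2}\le C\Psi_n(3r_0^{-2})$.

\smallskip
In both cases the bound on $M_u(n)$ is at most $E_{n+j}$ for a suitable $j$. Also $u(x_k)\to\infty$, while $u$ is bounded outside $\bigcup_kB_{1/4}(x_k)$. So the Harnack ratios on the balls $B_1(x_k)$ are unbounded.
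\end{proof}

\section{The Foster--Lyapunov inequality}\label{S4}

We now replace (B) by a growth hypothesis with parameters $\beta\in[0,1]$ and $K\ge1$. Throughout, $\gamma:=1+\beta$.

\medskip\noindent\textbf{(G)} For all $x$, we have $|b(x)|\le\Lambda(1+|x|)^\beta$, and $|x+y|\le K|x|+\Lambda$ for $\nu_x$-a.e.\ $y$.\medskip

Under (G), the It\^o equation with generator $\Lg$ has a unique nonexplosive strong solution \cite{GK}. We obtain a strong Markov process $X$ with generator $\Ag$ by running an independent Poisson clock of rate $\Lambda$, and jumping at each ring according to the subprobability $\Lambda^{-1}\nu_{X_{t-}}$. The It\^o--Krylov formula \cite[Section~2.10]{Kry}, applied between rings, is valid for functions in $W^{2,p}_{\rm loc}$, $p>d$.

Given a Borel function $f\ge1$, we call $\Ly$ a \emph{Lyapunov function for $f$} if it is a nonnegative entire solution of
\begin{equation}\label{E-Ly}
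\Ag\Ly\le C_\circ\Ind_B-f
\end{equation}
for some ball $B$ and some constant $C_\circ$. If $\tau$ is the hitting time of any closed ball of positive radius, then \eqref{E-Ly} implies
\begin{equation}\label{E-hit}
\Exp_x\Bigl[\int_0^\tau f(X_t)\,\D t\Bigr]\le\Ly(x)+C'\qquad\forall\,x\in\Rd
\end{equation}
for some constant $C'$. Indeed, considering paths without jumps shows that $p_\circ:=\inf_{x\in\bar B}\mathbb P_x(\tau\le1)>0$. So the mean time spent in $B$ before $\tau$ is at most $1/p_\circ$, and \eqref{E-hit} follows from It\^o's formula and Fatou's lemma.

\subsection{Existence below the threshold}

\begin{lemma}\label{L-apr}
Assume \textup{(G)} with $(d-2)K^\gamma<d$, and let $N\ge1$. Suppose that $0\le c\le2$ and $0\le f(x)\le\E^{N(1+|x|^\gamma)}$. Let $u$ be a bounded nonnegative entire solution of $\Ag u-cu=-f$ with $\inf_{B_N}u\le N$. Then $u(x)\le\E^{C(1+|x|^\gamma)}$, where $C$ depends only on $d,\Lambda,\beta,K$ and $N$.
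\end{lemma}

\begin{proof}
Constants in this proof have the stated dependence. Choose $K_1>K$ and $\kappa_1>K_1^\gamma$ such that $\Psi(t)\ge C^{-1}t^{\kappa_1}$ for $t\ge1$. This is possible with $\kappa_1=\kappa$ if $d\ge3$, and there is no restriction on $\kappa_1$ if $d=2$.

Let $R\ge N\vee\frac{K+\Lambda}{K_1-K}$, so that jumps from $B_{R+1}$ land in $B_{K_1R}$. Lemma~\ref{L-loc} applies at each point of $\bar B_R$ with $\rho=R^{-\beta}$, zeroth order coefficient $c+\bm\nu$, and $F=\tI u+f$. At most $2R^\gamma+1$ applications of \eqref{E-inf} give $\inf_{B_\rho(x)}u\le\E^{CR^\gamma}$ for $x\in B_R$. Then \eqref{E-step} yields
\[
M_u(R)\le\E^{CR^\gamma}t\bigl(1+t^{-\kappa_1}M_u(K_1R)\bigr)\qquad\forall\,t\ge1.
\]
Taking $t^{\kappa_1}=1\vee M_u(K_1R)$ and iterating, we get
\[
\log^+M_u(R)\le CR^\gamma\sum_{k=0}^{n-1}\Bigl(\frac{K_1^\gamma}{\kappa_1}\Bigr)^k+\kappa_1^{-n}\log^+M_u(K_1^nR).
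\]
The series converges, and the last term tends to zero because $u$ is bounded.
\end{proof}

\begin{theorem}\label{T-Has}
Assume \textup{(G)} with $(d-2)K^\gamma<d$, and suppose that $X$ has an invariant probability measure $\mu$. Let $f$ be a Borel function with $\mu(f)<\infty$ and $1\le f(x)\le\E^{N(1+|x|^\gamma)}$ for some $N$. Then there is a Lyapunov function $\Ly$ for $f$, with $\log^+\Ly(x)=O(1+|x|^\gamma)$. In particular, the mean hitting time of every ball is locally bounded.
\end{theorem}

\begin{proof}
Fix a ball $B$ with $\mu(B)>0$, and let $c_n=\Ind_B+\frac1n$ and $f_n=f\wedge n$. For bounded Borel $g$, let $\mathcal R_ng$ be the bounded solution of $\Lg w-(\Lambda+c_n)w=-g$ given by the Feynman--Kac formula. The operator $\mathcal R_n$ is positive and has norm at most $(\Lambda+\frac1n)^{-1}$ in the supremum norm. Therefore
\[
w\mapsto\mathcal R_n\bigl(\tI w+(\Lambda-\bm\nu)w+f_n\bigr)
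\]
is a contraction on the bounded nonnegative continuous functions. Its fixed point $u_n$ is a bounded entire solution of $\Ag u_n-c_nu_n=-f_n$.

Both $u_n$ and $c_nu_n-f_n$ are bounded, so It\^o's formula gives
\[
\Exp_x[u_n(X_1)]-u_n(x)=\Exp_x\int_0^1(c_nu_n-f_n)(X_t)\,\D t.
\]
Integrating against $\mu$, we find $\mu(c_nu_n)=\mu(f_n)$, and so $\inf_Bu_n\le\mu(f)/\mu(B)$. By Lemma~\ref{L-apr}, $u_n(x)\le\E^{C'(1+|x|^\gamma)}$ with $C'$ independent of $n$. By (G), $\tI u_n$ is then also locally bounded, uniformly in $n$. By \cite[Theorem~9.11]{GT}, a subsequence converges to some $\Ly$ locally uniformly and weakly in every $W^{2,p}_{\rm loc}$. Using (G) again, we pass to the limit in the nonlocal term and obtain $\Ag\Ly=\Ind_B\Ly-f$. This gives \eqref{E-Ly}, and the last assertion follows from \eqref{E-hit}.
\end{proof}

\subsection{Failure at the threshold}

\begin{theorem}\label{T-cex}
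Let $d\ge3$, $\beta\in[0,1]$, and $(d-2)K^\gamma\ge d$. There is an operator with $a=I$ and smooth $b$, satisfying Assumption~\ref{A1} and \textup{(G)} for some $\Lambda$, with the following properties. Here $\tau$ is the hitting time of $\bar B_1$.
\begin{itemize}
\item[\textup{(a)}] $\Exp_x[\tau]<\infty$ for every $x$, and $X$ has an invariant probability measure.
\item[\textup{(b)}] The function $x\mapsto\Exp_x[\tau]$ is not locally bounded. Consequently there is no Lyapunov function, even for $f=1$.
\end{itemize}
\end{theorem}

We start from a positive recurrent diffusion that returns very slowly from far away, and add countably many finite chains of outward jumps. The chains are so hard to enter that they preserve positive recurrence, but the mean return times from their entrances are unbounded.

\begin{proof}
It is enough to treat $K^\gamma=\kappa$. Let $R_k=K^k$, so that $R_k^\gamma=\kappa^k$, and let $S_k=\{x:\ ||x|-R_k|<1\}$. We identify radial functions with functions of $r=|x|$.

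\smallskip\noindent\textbf{Step 1: the drift.}
Fix $m\ge10$ with $m\log K\in2\pi\mathbb N$. Let $U$ be smooth and radial, with
\[
U(r)=r^\gamma\bigl(2+\cos(m\log r)\bigr)\qquad\text{for } r\ge1,
\]
and let $b=-\nabla U$. Then $|b|=O(r^\beta)$ and $U(R_k)=3\kappa^k$. In particular, $U$ varies by $o(\kappa^k)$ over intervals of bounded length in $[1,R_k+1]$. For radial $F\ge0$ put
\[
\mathsf GF(r)=\int_1^r\E^{U(s)}s^{1-d}\int_s^\infty\E^{-U(t)}t^{d-1}F(t)\,\D t\,\D s,\qquad r\ge1.
\]
If $F$ is locally bounded and the inner integral converges, then $\mathsf GF$ is nondecreasing, vanishes at $r=1$, and is a $W^{2,\infty}_{\rm loc}$ solution of $\Lg\mathsf GF=-F$ in $\{|x|>1\}$.

Let $T=\mathsf G1$. With $s_k=R_k\E^{-2\pi/m}$, $t_k=R_k\E^{-\pi/m}$ and $\vartheta=\E^{-\pi\gamma/m}>\frac12$, we have $U(s_k)-U(t_k)=(3\vartheta^2-\vartheta)\kappa^k$, and $3\vartheta^2-\vartheta>\frac14$. Integrating only over $[s_k,s_k+1]\times[t_k,t_k+1]$ shows that $T(R_k)\ge\E^{\kappa^k/4}$ for large $k$.

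Next, $U(s)\le3s^\gamma$ for $s\ge1$, $U\ge(3-o(1))\kappa^k$ on $S_k$, and $1-\kappa^{-1}=2/d$. Hence
\[
\mathsf G\Ind_{S_k}\le\E^{o(\kappa^k)}\ \text{ everywhere},\qquad\mathsf G\Ind_{S_k}(r)\le\E^{-(6/d-o(1))\kappa^k}\ \text{ for } r\le R_{k-1}.
\]
Put $Q_k=\exp(\kappa^k/(4d))$ and $W_0=\sum_{k\ge k_0}Q_k^2\,\mathsf G\Ind_{S_k}$. These estimates show that $W_0$ is finite and that, if $k_0$ is large,
\begin{equation}\label{E-T}
Q_k\vee W_0(R_k)\le\E^{\kappa^k/4}\le T(R_k)\qquad\forall\,k\ge k_0.
\end{equation}

\smallskip\noindent\textbf{Step 2: two estimates on small balls.}
Let $|z|=R_k$, $\rho=1/R_k$, and $r\le\rho/4$. The quantity $\rho|b|$ is bounded on $B_{3\rho}(z)$, uniformly in $k$. The constants in this step depend only on $d$ and $U$.

Let $g$ solve $\Lg g=-r^{-d}\Ind_{B_r(z)}$ in $B_{3\rho}(z)$, with zero boundary values. By \eqref{E-G} and scaling, $0\le g\le C(|x-z|\vee r)^{2-d}$ on $B_{2\rho}(z)$. Interior estimates give $|\nabla g|\le C\rho^{1-d}$ for $\rho/2\le|x-z|\le\rho$. Multiply $g$ by a standard cutoff that equals one on $B_{\rho/2}(z)$ and is supported in $B_\rho(z)$. We obtain a function $\Phi$, in $W^{2,p}$ for all $p<\infty$ and supported in $S_k$, such that for a constant $C_0\ge1$
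\begin{equation}\label{E-Phi}
0\le\Phi\le C_0(|x-z|\vee r)^{2-d},\qquad\Lg\Phi\le-r^{-d}\Ind_{B_r(z)}+C_0R_k^d\Ind_{S_k}.
\end{equation}

Also, the diffusion started at $z$ remains in $B_r(z)$ up to time $r^2/C$ with probability at least $\frac12$. So there is $c_0\in(0,1)$ with the following property. If the jump rate on $B_r(z)$ is a constant $\lambda'\le1$, then
\begin{equation}\label{E-jump}
\mathbb P_z\bigl(X\text{ jumps before it reaches }\partial B_r(z)\bigr)\ge c_0\lambda'r^2.
\end{equation}

\smallskip\noindent\textbf{Step 3: the kernel.}
Let $\lambda=(C_0+3)^{-1}$. Fix $k_0$ so large that \eqref{E-T} holds, the shells $S_k$, $k\ge k_0$, are disjoint from each other and from $B_3$, and for all $k\ge k_0$
\begin{equation}\label{E-k0}
C_0R_k^d\le Q_k,\qquad\E^{-\kappa^k/6}\le(4R_k)^{2-d},\qquad4d^2\kappa^{-k_0}\log\frac1{c_0\lambda}\le\frac12.
\end{equation}
Then fix $n_0$ so that
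\begin{equation}\label{E-n0}
\E^{n_0}>T(R_{k_0}),\qquad C_0\sum_{n\ge n_0}\E^{-n}(8n^2)^{d-2}\le1.
\end{equation}
For $n\ge n_0$ and $k\ge k_0$ let
\[
x_{n,k}=R_k\bigl(\cos\tfrac1n,\sin\tfrac1n,0,\dots,0\bigr),\qquad q_{n,k}=\E^{-n}Q_k.
\]
Since $|x_{n,k}-x_{n',k}|\ge1/(4n^2)$ for $n'>n$, the balls $B_{1/(8n^2)}(x_{n,k})$ are disjoint.

Start with $h_{n,k_0}=\E^n$. As long as $h_{n,k}>T(R_k)$, define $r_{n,k}$ and $h_{n,k+1}$ by
\begin{equation}\label{E-rec}
h_{n,k}=q_{n,k}r_{n,k}^{2-d},\qquad h_{n,k+1}=h_{n,k}r_{n,k}^{-2}=q_{n,k}r_{n,k}^{-d}.
\end{equation}
Let $N_n>k_0$ be the first $k$ with $h_{n,k}\le T(R_k)$. By \eqref{E-rec}, $h_{n,k+1}=h_{n,k}^\kappa q_{n,k}^{1-\kappa}$. So the numbers $\xi_k=\kappa^{-k}\log(\E^nh_{n,k})$ satisfy
\[
\xi_{k_0}=2n\kappa^{-k_0},\qquad\xi_{k+1}=\xi_k-\frac1{2d^2}.
\]
They are positive for $k<N_n$, by \eqref{E-T}. Thus each chain is finite, and
\begin{equation}\label{E-N}
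N_n-k_0\le1+4d^2\kappa^{-k_0}n.
\end{equation}
For $k<N_n$, \eqref{E-T} also gives $r_{n,k}^{d-2}\le\E^{-n}\E^{-\kappa^k/6}$. By \eqref{E-k0} and \eqref{E-n0}, $r_{n,k}\le\frac1{4R_k}\wedge\frac1{8n^2}$. Hence the balls $D_{n,k}=B_{r_{n,k}}(x_{n,k})$, $k_0\le k<N_n$, are disjoint, and Step~2 applies to them. Define
\[
\nu_x=\lambda_{n,k}\,\delta_{x_{n,k+1}-x}\quad\text{for } x\in D_{n,k},\qquad\text{where}\quad\lambda_{n,k}=\lambda\Bigl(1\wedge\frac{h_{n,k+1}}{T(R_{k+1})}\Bigr),
\]
and let $\nu_x=0$ elsewhere. Every jump increases $|x|$. Since $R_{k+1}\le K|x|+K$ on $D_{n,k}$, hypothesis (G) holds.

\smallskip\noindent\textbf{Step 4: proof of \textup{(a)}.}
Let $\Phi_{n,k}$ be the function in \eqref{E-Phi} for $D_{n,k}$. On $\{|x|\ge1\}$ put
\[
W^j=T+W_0+\sum_{n=n_0}^j\ \sum_{k=k_0}^{N_n-1}q_{n,k}\Phi_{n,k},\qquad W=\lim_{j\to\infty}W^j.
\]
A point of $S_k$ lies in $B_{1/(8n^2)}(x_{n,k})$ for at most one $n$. By \eqref{E-Phi} and \eqref{E-n0}, the other values of $n$ contribute at most $Q_k$ to the double sum. So $W$ is finite everywhere, and by \eqref{E-T} and \eqref{E-rec},
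\[
W(x_{n,k})\le3T(R_k)+C_0h_{n,k}\le\lambda^{-1}\bigl(T(R_k)\vee h_{n,k}\bigr),\qquad k_0\le k\le N_n.
\]
It follows that $\lambda_{n,k}W(x_{n,k+1})\le h_{n,k+1}$ for $k<N_n$. Moreover, $\sum_nq_{n,k}C_0R_k^d\le Q_k^2$, so the positive terms in \eqref{E-Phi} are absorbed by $\Lg W_0=-\sum_kQ_k^2\Ind_{S_k}$. This gives
\[
\Lg W^j\le-1-\sum_{n=n_0}^j\ \sum_{k=k_0}^{N_n-1}h_{n,k+1}\Ind_{D_{n,k}}.
\]
Let $\Ag^j$, $X^j$ and $\tau^j$ correspond to the kernel that retains only the chains with $n\le j$. We have shown that $\Ag^jW^j\le-1$ in $\{|x|>1\}$. By It\^o's formula, $\Exp_x[\tau^j]\le W^j(x)\le W(x)$.

Construct $X$ and all the $X^j$ from the same Wiener process, the same clock, and the same uniform variables for accepting jumps. Since $X$ has finitely many jumps in $[0,t]$, it agrees with $X^j$ on $[0,t]$ for all large $j$. Thus $\tau\le\liminf_j\tau^j$, and Fatou's lemma gives $\Exp_x[\tau]\le W(x)<\infty$.

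There are no jumps from or into $B_3$. By the classical Harnack inequality in $B_2$, the chain of successive returns to $\partial B_1$ after visits to $\partial B_2$ satisfies Doeblin's condition, and so has a stationary law. The mean duration of a cycle is bounded, since $W$ is bounded on $\partial B_2$. By the construction of \cite{Has}, the normalized mean occupation measure of a stationary cycle is invariant for $X$.

\smallskip\noindent\textbf{Step 5: proof of \textup{(b)}.}
The function $T_R=\mathsf G\Ind_{B_R}$ is bounded and nondecreasing in $|x|$. Since jumps increase $|x|$, we have $\Ag T_R\ge-1$ in $\{|x|>1\}$. As $\tau<\infty$ and $T_R(X_\tau)=0$, It\^o's formula gives $\Exp_x[\tau]\ge T_R(x)$. Letting $R\to\infty$, we get $\Exp_x[\tau]\ge T(x)$ for $|x|\ge1$.

Fix $n$ and write $N=N_n$. We have $\lambda_{n,k}=\lambda$ for $k<N-1$, and $\lambda_{n,N-1}=\lambda h_{n,N}/T(R_N)$. By \eqref{E-rec}, $\prod_{k=k_0}^{N-1}r_{n,k}^2=\E^n/h_{n,N}$. The strong Markov property and \eqref{E-jump} now give
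\[
\Exp_{x_{n,k_0}}[\tau]\ \ge\ T(R_N)\prod_{k=k_0}^{N-1}c_0\lambda_{n,k}r_{n,k}^2\ =\ (c_0\lambda)^{N-k_0}\E^n\ \ge\ c_0\lambda\,\E^{n/2},
\]
where the last inequality uses \eqref{E-N} and \eqref{E-k0}. All the points $x_{n,k_0}$ lie on $\partial B_{R_{k_0}}$, so $\Exp_x[\tau]$ is not locally bounded. By \eqref{E-hit}, there is no Lyapunov function.
\end{proof}

\begin{remark}
The example shows that (H2) cannot simply be dropped from the existence theorem for the ergodic Hamilton--Jacobi--Bellman equation in \cite[Theorem~3.3]{ACPZ}. Take a single control and a smooth running cost $c$, with $0\le c<1$ in $B_1$ and $c=1$ elsewhere. The invariant measure charges $B_1$, so the ergodic value $\varrho$ is less than one, and $c$ is near-monotone. If $\Ag V+c=\varrho$ had an entire solution bounded from below, then $(V-\inf V)/(1-\varrho)$ would be a Lyapunov function for $f=1$.
\end{remark}

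\section{Concluding remarks}

By scaling, for jumps of length at most $\ell$ the critical growth in Section~\ref{S3} is $\exp(c\kappa^{R/\ell})$ if $d\ge3$, and a tower of height $R/\ell-O(1)$ if $d=2$. It depends only on the dimension and on the range of the jumps. The ellipticity, the drift and the jump rate affect only the constants.

Two restrictions deserve mention. The value of $\kappa$ comes from the Green function bound \eqref{E-G}, which can fail when $a$ is merely measurable, and we make no claim in that case. Also, the kernel in Theorem~\ref{T-cex} is discontinuous in $x$. We do not know whether the threshold changes for It\^o equations with a constant jump rate and a globally Lipschitz jump coefficient.

\end{document}
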